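# Random feedback weights obey a sharp sixty-degree law in three-layer linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment trains a hidden layer by sending errors through a fixed random matrix $B$. Lillicrap et al.¹ suggested that the output weights $W$ come to act as a local pseudoinverse of $B$, so that hidden units receive Gauss–Newton updates. They proved this for a single training example. Here we ask how far it extends in linear networks with one hidden layer, full-rank feedback and a fixed full-rank linear target. We first consider continuous-time learning from zero weights, with any finite curriculum followed by stationary, nondegenerate Gaussian inputs. Every eigenvalue of the learned matrix $WB$ then has argument less than 60° in absolute value. For almost every target and final input covariance, the long-run mean angle between the feedback and Gauss–Newton updates equals one of these absolute arguments. Suitable curricula come arbitrarily close to 60°. Indeed, with at least twice as many inputs as outputs, we determine the closure of the set of weights that can be learned. We then consider online learning with white Gaussian inputs. For almost every task, from zero weights and at a small constant learning rate, the mean angle tends to zero with high probability. This fails on an open set of tasks with stationary correlated inputs.

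---

A network can learn without transporting its synaptic weights¹. In a three-layer network with output weights $W$ and error $e$, backprop sends $W^Te$ to the hidden units. Feedback alignment sends $Be$, with $B$ fixed. A third choice is the Gauss–Newton update for the hidden activities, $W^+e$, where $W^+$ is the pseudoinverse. Lillicrap et al.¹ called this *pseudobackprop*, and their simulations showed $Be$ moving closer to $W^+e$ than to $W^Te$. Their Theorem 2 makes $Be$ and $W^+e$ parallel when a linear network starts from zero and sees one example repeatedly.

Later theory has established convergence from arbitrary weights², described the stationary points³, and solved the dynamics when the feedback shares singular vectors with the target⁴. Alignment with backprop is known to depend on the conditioning of the data⁵, and it can be absent in very wide networks⁶. Other algorithms obtain Gauss–Newton updates by adding machinery that inverts the forward path⁷˒⁸. We know of no earlier determination of the angle between feedback alignment and pseudobackprop on a distribution of inputs.

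Our account rests on three observations. *(i)* Late in learning, one mode typically dominates the error. This mode belongs to an eigenvalue $\lambda$ of $WB$, and the mean angle between $Be$ and $W^+e$ is $|\arg\lambda|$. *(ii)* The learned weights obey a matrix inequality. If $N$ denotes $BW$ restricted to the column space of $B$, then

$$N^TN\prec (N+N^T)^2. \tag{1}$$

This forces $|\arg\lambda|<60^\circ$, whereas the conservation law of ref. 1 alone would allow anything below 90°. *(iii)* With enough input units there are no further constraints. A curriculum can steer the network arbitrarily close to any zero-error state that obeys the conservation law and inequality (1). These statements concern continuous-time learning from zero weights (Proofs 1–3).

White inputs are the favourable case. They make the eigenvalues real, and we prove that the angle then vanishes even when examples arrive one at a time (Proof 4). This accounts for the observation in ref. 1. Stationarity alone is not enough: a fixed Gaussian distribution on five inputs can leave a permanent angle (Proof 5).

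A vanishing angle does not mean that $W$ has become $B^+$. Under every curriculum, the singular values of $N$ end within a factor of two of the $2/3$ powers of those of $BT$, where $T$ is the target. If the nonzero singular values of $BT$ span a ratio $\kappa$, then $N$ has condition number at least $\kappa^{2/3}/4$, whereas a true pseudoinverse would give $N=I$. The two updates agree because the remaining error has settled into an eigendirection.

We make no claim about deeper or nonlinear networks. Our examples near 60° use curricula, and the best constant for purely stationary inputs remains open. We show that it is positive and at most 60°.

## Methods Summary

The network has $d$ inputs and $n$ outputs and computes $WAx$. Throughout, the target $T\in\mathbb R^{n\times d}$ and the feedback matrix $B$ both have rank $n$. We write $E=T-WA$ and $e=Ex$. *Online learning* at rate $\eta$ is

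$$\Delta A=\eta\,Be\,x^T,\qquad \Delta W=\eta\,e\,(Ax)^T. \tag{2}$$

The *flow* is its small-rate limit for inputs of covariance $\Sigma(t)$:

$$\dot A=BE\,\Sigma(t),\qquad \dot W=E\,\Sigma(t)A^T,\qquad A(0)=0,\quad W(0)=0. \tag{3}$$

A *curriculum* is a bounded, piecewise continuous, positive semidefinite $\Sigma(t)$ on a finite initial interval, which may be empty. Afterwards $\Sigma(t)=\Sigma\succ0$ is constant.

We measure alignment by

$$\Theta(t)=\mathbb E_x\,\measuredangle\big(BE(t)x,\;W(t)^+E(t)x\big),\qquad x\sim\mathcal N(0,\Sigma).$$

Matrix norms are Frobenius norms unless marked otherwise, and $[X,Y]=XY-YX$. The positive constants $c,C$ may change from line to line. All results are analytic, and no simulations were used.

# Supplementary Information

## Introduction to analytic results.

We give five results. The first constrains the learned weights, and the second shows that the constraints are complete. The third converts eigenvalues into angles. The last two treat white and correlated inputs.

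A change of coordinates removes $B$. Write $B=QG$, where $G=(B^TB)^{1/2}$ and $Q^TQ=I$, and put $S=GT$. The singular values $\sigma_1\ge\dots\ge\sigma_n$ of $S$ are the nonzero singular values of $BT$. Substitution shows that the solution of (3) is $A=QZ$, $W=G^{-1}NQ^T$, where

$$\dot Z=R\,\Sigma(t),\qquad \dot N=\dot ZZ^T,\qquad R:=S-NZ=GE, \tag{4}$$

and $Z(0)=0$, $N(0)=0$. Thus $BW=QNQ^T$, and $WB=G^{-1}NG$ has the eigenvalues of $N$. When $N$ is invertible, $W^+=QN^{-1}G$, so

$$\measuredangle(Be,W^+e)=\measuredangle(Rx,N^{-1}Rx). \tag{5}$$

## Proof #1: The learned weights lie in a 60° sector

Let $D(t)=\int_0^tR\,\Sigma(u)R^T\,du$. Along (4),

$$N+N^T=ZZ^T,\qquad NN^T+2D=ZS^T+SZ^T. \tag{6}$$

Both identities follow by differentiation, the second because $\dot NN^T=\dot Z(S-R)^T$. Neither is new. For white inputs the first is the conservation law of ref. 1. The second underlies the convergence proof of Baldi et al.², and appears in matrix form in Appendix E of ref. 3. We will combine them at the end of learning.

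**Lemma 1.** *The flow converges exponentially to a state with $NZ=S$ and $ZZ^T\succ0$. For a fixed curriculum, the limit is a real-analytic function of $(S,\Sigma)$.*

*Proof.* Traces in (6) give $\|Z\|^2\le2\sqrt n\,\|N\|$ and $\|N\|^2+2\operatorname{tr}D\le2\|S\|\|Z\|$. So $Z$, $N$ and $D$ are bounded in terms of $S$ alone. Hence $\int\|R\|^2<\infty$ and $\dot R$ is bounded, which gives $R\to0$. Since $NZ\to S$, which has rank $n$, eventually $ZZ^T\succeq cI$.

After the curriculum,

$$\dot R=-NR\Sigma-R\Sigma Z^TZ, \tag{7}$$

and $V=\operatorname{tr}(R\Sigma R^T)$ satisfies

$$\dot V=-\operatorname{tr}\big((R\Sigma)^T(N+N^T)R\Sigma\big)-2\|R\Sigma Z^T\|^2. \tag{8}$$

So eventually $\dot V\le-cV$. The weights move at speed at most $C\sqrt V$, and therefore converge exponentially.

The same estimates give *local stability*. Under stationary inputs, a solution that starts close enough to a zero-error state with $N+N^T\succ0$ converges exponentially and travels a distance at most $C\|R\|$. Small complex changes of the weights and parameters preserve this, since they only perturb the coefficients of (7). The solution at a fixed time is analytic in the parameters, and it converges uniformly on a complex neighbourhood of them. So the limit is analytic. ∎

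Local stability also makes the limit continuous under small changes of the curriculum.

**Theorem 1.** *For every curriculum, the limit $N$ of the flow and $J=N+N^T$ satisfy*

$$J\succ0,\qquad NJN^T=SS^T,\qquad N^TN\prec J^2. \tag{9}$$

*Consequently every eigenvalue of $WB$ has $|\arg\lambda|<60^\circ$, and the singular values of $N$ satisfy*

$$\tfrac12\sigma_k^{2/3}\le s_k(N)\le(2\sigma_k)^{2/3}.$$

*Proof.* The first two statements in (9) follow from $J=ZZ^T$ and $S=NZ$. These also give $ZS^T=JN^T$, so the second identity in (6) becomes

$$2D=JN^T+NJ-NN^T=J^2-N^TN. \tag{10}$$

If $v^TDv=0$, then $v^T\dot Z=0$ almost everywhere. Hence $v^TZ=0$, which forces $v=0$. So $D\succ0$, proving (9).

It follows that $\|NJ^{-1}\|_{\rm op}<1$. The matrix $J^{-1/2}NJ^{-1/2}$ is similar to $NJ^{-1}$. It is also normal, being $\frac12I$ plus an antisymmetric matrix. Its operator norm therefore equals its spectral radius and is less than one. Thus, for every complex $u\ne0$,

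$$|u^*Nu|<u^*Ju=2\operatorname{Re}(u^*Nu).$$

For an eigenvector this reads $|\lambda|<2\operatorname{Re}\lambda$, that is, $|\arg\lambda|<60^\circ$.

Let $j_1\ge\dots\ge j_n$ be the eigenvalues of $J$. By (9), $s_k(N)\le j_k$ and $\sigma_k=s_k(NJ^{1/2})\le j_k^{3/2}$. On the span of the first $k$ eigenvectors of $J$ we have $|Nv|\ge v^TNv/|v|\ge j_k|v|/2$, and $J^{1/2}$ preserves that span. Hence $s_k(N)\ge j_k/2$ and $\sigma_k\ge j_k^{3/2}/2$. Eliminating $j_k$ completes the proof. ∎

## Proof #2: There are no other constraints

We now prescribe a path for the weights and solve for inputs that produce it. The target never changes. One step uses the familiar device from nonholonomic control of accumulating area through small loops⁹.

**Theorem 2.** *Suppose $d\ge2n$, and fix $B$, $T$ and $\Sigma$. If $N_*$ satisfies (9), then there are curricula whose limits $(Z,N)$ are arbitrarily close to $(N_*^{-1}S,N_*)$.*

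Together, Theorems 1 and 2 identify the closure of the set of learnable weights.

*Proof.* Put $P=SS^T$ and $Y=ZS^T$. By (6), every state reached by the flow satisfies

$$Y=\tfrac12NN^T+D+\Omega \tag{11}$$

for an antisymmetric matrix $\Omega$. Split $Z=YP^{-1}S+U$, so that $US^T=0$. Then $UU^T$ equals

$$\Gamma:=N+N^T-YP^{-1}Y^T.$$

**Lemma 2.** *Let $(N,D,\Omega)$ be a continuous, piecewise smooth path on a compact interval, starting at a state reached by the flow. Define $Y$ by (11). Suppose that $D$ is symmetric and that*

$$\dot D\succeq cI,\qquad \Gamma\succ0,\qquad \dot\Omega=\tfrac12(\dot NN^T-N\dot N^T). \tag{12}$$

*Then some curriculum makes the flow follow this path.*

To prove the lemma, set $F=\dot N-\dot YP^{-1}Y^T$, so that $\dot\Gamma=F+F^T$. Continue $U$ from its initial value by $\dot U=F\Gamma^{-1}U$. This preserves $US^T=0$. Both $UU^T$ and $\Gamma$ solve $\dot X=F\Gamma^{-1}X+X\Gamma^{-1}F^T$, so they remain equal. Therefore $Z=YP^{-1}S+U$ satisfies

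$$\dot ZZ^T=\dot YP^{-1}Y^T+F=\dot N.$$

Equations (11) and (12) give $\dot Y=\dot NN^T+\dot D$, and hence $\dot ZR^T=\dot Y-\dot NN^T=\dot D$. Choose

$$\Sigma(t)=\dot Z^T\dot D^{-1}\dot Z\succeq0.$$

Then $R\,\Sigma(t)=\dot Z$, so (4) holds. This proves the lemma.

*Leaving the origin.* Since $d\ge2n$, there is an $n\times d$ matrix $S_\perp$ of rank $n$ with $S_\perp S^T=0$. Use the covariance $(S+S_\perp)^T(S+S_\perp)$ for a short time $\epsilon$. Then $U=\epsilon PS_\perp+O(\epsilon^2)$ has rank $n$. We have reached a state $(N_0,D_0,\Omega_0)$ of size $O(\epsilon)$ with $\Gamma\succ0$.

*A reference path.* Put $J_*=N_*+N_*^T$ and $Y_*=J_*N_*^T$, and define the symmetric $D_*$ and antisymmetric $\Omega_*$ by (11). The algebra in (10), together with (9), gives $D_*\succ0$. Fix a small $\delta>0$. For $0\le s\le1-\delta$ let $\phi=\epsilon s+(1-\epsilon)s^2$ and

$$N=N_0+s(N_*-N_0),\qquad D=D_0+\phi\,(D_*-D_0),\qquad \Omega=\Omega_0+\phi\,(\Omega_*-\Omega_0).$$

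For small $\epsilon$ the first condition in (12) holds. As $\epsilon\to0$, the pair $(N,Y)$ converges in $C^1$ to $(sN_*,s^2Y_*)$. Because $P=N_*J_*N_*^T$, we have $Y_*P^{-1}Y_*^T=J_*$. So, in $C^1$,

$$\Gamma(s)\longrightarrow(s-s^4)J_*.$$

On a fixed interval near $s=0$, $\Gamma$ therefore increases from a positive definite value. Elsewhere it is close to a positive definite limit. The second condition in (12) thus holds for small $\epsilon$.

*Correcting the area.* Fix such an $\epsilon$ and cut the interval into $k$ equal pieces. We keep $D$, alter $N$, and let $\Omega$ obey the third condition in (12). On each piece, $N$ first traverses its reference segment. This leaves a discrepancy of size $O(1/k)$ in $\Omega$, which we cancel by closed loops.

With $b_i$ the standard basis vectors, adding

$$\rho\big((\cos u-1)b_i+\sin u\;b_j\big)b_1^T,\qquad 0\le u\le2\pi,$$

to $N$ changes $\Omega$ by $\pi\rho^2(b_jb_i^T-b_ib_j^T)$. At most $n^2$ loops of radius $O(k^{-1/2})$ therefore suffice on each piece. As $k\to\infty$ the altered path converges uniformly to the reference path. For large $k$ it still has $\Gamma\succ0$, and Lemma 2 applies.

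*Finishing.* Take $\delta$, then $\epsilon$, then $1/k$ small. The path ends with $(N,Y,\Gamma)$ arbitrarily close to $(N_*,Y_*,0)$. So $U$ is small, and $Z$ is close to $Y_*P^{-1}S=N_*^{-1}S$. By local stability, the stationary inputs that follow move the weights arbitrarily little. ∎

**Corollary.** *Let $n=2$, $d=4$, $0\le\theta<60^\circ$ and $\delta>0$. There are a curriculum and a nonempty open set of $(B,T,\Sigma)$ for which, at all late times, $\measuredangle(Be,W^+e)$ is within $\delta$ of $\theta$ for every $e\ne0$.*

*Proof.* Let $N_*$ be rotation by $\theta$ and $S=\sqrt{2\cos\theta}\,[\,I\;\;0\,]$. Then (9) holds, since $1<4\cos^2\theta$. The matrix $N_*^{-1}$ turns every vector through $\theta$. Apply Theorem 2, equation (5) and continuity of the limit. ∎

## Proof #3: The long-run angle is the argument of an eigenvalue

The sector bound concerns eigenvalues. We next show that it also bounds the mean angle seen during learning. By the Corollary, the constant is the best possible.

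**Theorem 3.** *Fix $B$ and a curriculum. For Lebesgue-almost every $(T,\Sigma)$, the limit of $WB$ has an eigenvalue $\lambda$ such that*

$$\lim_{t\to\infty}\frac1t\int_0^t\Theta(u)\,du=|\arg\lambda|<60^\circ.$$

*If $\lambda$ is real, then $\Theta(t)\to0$.*

We use the following case of Levinson's theorem¹⁰. Suppose a matrix $\mathcal L$ has distinct eigenvalues $\nu_k$ with eigenvectors $M_k$, and $\int^\infty\|\mathcal L(t)-\mathcal L\|\,dt<\infty$. Then $\dot y=-\mathcal L(t)y$ has a basis of solutions $(M_k+o(1))e^{-\nu_kt}$.

*Proof.* At the limiting weights, define the operator $\mathcal LM=NM\Sigma+M\Sigma Z^TZ$. List its eigenvalues $\nu_1,\dots,\nu_{nd}$ with multiplicity. We first show that for almost every $(S,\Sigma)$,

$$\text{the sums }\nu_i+\nu_j\ \ (i\le j)\text{ are distinct.} \tag{13}$$

The product of their squared differences is a polynomial in the entries of $\mathcal L$. By Lemma 1 it is analytic in $(S,\Sigma)$. So we need only one example in each connected component of the parameter set.

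Each component contains diagonal pairs $(S,\Sigma)$ with arbitrary positive $|S_{ii}|$ and $\Sigma_{jj}$. Without a curriculum, the flow for such a pair stays diagonal. Then $N$ has entries $\lambda_i=(S_{ii}^2/2)^{1/3}$, and $\mathcal L$ has eigenvalues $\Sigma_{jj}(\lambda_i+2\lambda_j)$, where $\lambda_j=0$ for $j>n$. Their pairwise sums are distinct polynomials in the $\Sigma_{jj}$ and $\lambda_i$, so (13) holds for generic values.

To include the curriculum, rescale $(Z,N,S)$ by $(a,a^2,a^3)$. Learning the target $a^3S$ is equivalent to learning $S$ with all covariances multiplied by $a^2$. As $a\to0$ the effect of the curriculum vanishes, while the stationary phase is merely slowed. So (13) holds for $a^3S$ when $a$ is small.

Now assume (13). The eigenvalues of $\mathcal L$ are simple, and only conjugate eigenvalues share a real part. The error $R$ never vanishes, because it solves a linear equation with $R(0)=S$. Lemma 1, equation (7) and Levinson's theorem give

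$$R(t)=e^{-t\operatorname{Re}\nu}\Big(\operatorname{Re}\big(e^{-it\operatorname{Im}\nu}M\big)+o(1)\Big)$$

for an eigenpair $(\nu,M)$ of $\mathcal L$, with $M$ real if $\nu$ is real. Left multiplication by $N$ commutes with $\mathcal L$, so $NM=\lambda M$ for some $\lambda$. The nonzero rows of $M$ are then left eigenvectors of $\Sigma(\lambda I+Z^TZ)$, which has real spectrum when $\lambda$ is real. Hence $\lambda$ is real exactly when $\nu$ is.

Fix $x$ with $v=Mx\ne0$, which excludes a null set. If $\lambda$ is real, it is positive, and the angle (5) tends to zero.

Otherwise put $\theta=\arg\lambda$. The real and imaginary parts of $v$ are independent, so $g(\varphi)=\operatorname{Re}(e^{i\varphi}v)$ traces an ellipse. Also $N^{-1}g(\varphi)=|\lambda|^{-1}g(\varphi-\theta)$. Orient the plane of the ellipse so that the polar angle $\psi(\varphi)$ of $g(\varphi)$ increases. Since $\psi(\varphi)-\varphi$ has period $\pi$, the angle between the two vectors is $|\psi(\varphi)-\psi(\varphi-\theta)|$, and its mean over a period is $|\theta|$.

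The phase $\varphi=-t\operatorname{Im}\nu$ advances at constant nonzero speed. So the time average of (5) tends to $|\theta|$. Dominated convergence in $x$ and Theorem 1 finish the proof. ∎

## Proof #4: White inputs give exact alignment in online learning

With $\Sigma=I$ and no curriculum, (4) is diagonal in the singular vectors of $S$. Each mode obeys $\dot z=\sigma-z^3/2$, the scalar equation studied in ref. 4. No relation between $B$ and $T$ is needed. The limiting eigenvalues of $WB$ are $(\sigma_k^2/2)^{1/3}$, which are real, and distinct for almost every $(B,T)$.

Online learning is not diagonal, and its sampling noise keeps mixing the input directions. The angle vanishes nonetheless.

**Theorem 4.** *Suppose that, with no curriculum, the flow limit of $WB$ has distinct real eigenvalues. Run (2) on independent inputs from $\mathcal N(0,\Sigma)$. For every $\delta>0$ there is $\eta_0>0$ such that, if $\eta$ and the norms of the initial weights are at most $\eta_0$, the following hold with probability at least $1-\delta$:*

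1. *The weights converge and $E_t\to0$.*
2. *The mean angle between $W_tBe$ and $e$, over a fresh input, tends to zero.*
3. *$\limsup\Theta(t)\le\delta$. If the initial weights are zero, then $\Theta(t)\to0$.*

The hypothesis holds for white inputs and almost every $(B,T)$, and so it holds almost surely for the random linear task of ref. 1. The learning rate stays fixed as $t\to\infty$.

We first estimate a product of random matrices.

**Lemma 3.** *Let $L_k=I-\eta y_ky_k^T$, with the $y_k$ independent centred Gaussian vectors. Let their common covariance range over a compact set of positive definite matrices, and let $\mu$ be its least eigenvalue. For $m=\lceil\eta^{-3/2}\rceil$ and a unit vector $u$, put $g=\log|L_m\cdots L_1u|$. Then $g/(m\eta)\to-\mu$ in $L^1$ as $\eta\to0$. For fixed $\eta$, $\mathbb Ee^{|g|/4}$ is bounded. Both statements are uniform in $u$ and the covariance.*

*Proof.* The Carbery–Wright inequality¹¹ says that a nonzero quadratic polynomial $p$ of a Gaussian vector satisfies $\Pr(|p|\le\epsilon\|p\|_{L^2})\le C\sqrt\epsilon$. For unit vectors $u,v$, the variance of $v^TL_1u$ is at least $c\eta^2$. Thus

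$$\Pr\big(|v^TL_1u|\le\epsilon\eta\big)\le C\sqrt\epsilon. \tag{14}$$

Taking $v=u$, and using $|L_1u|\le1+\eta|y_1|^2$, bounds the exponential moment for one step. Conditioning extends this to $m$ steps.

The same bounds give $\mathbb E\log^4|L_1u|\le C\log^4(1/\eta)$. Moreover $\big|\log|L_1u|\big|\le2\eta|y_1|^2$ outside an event of probability $Ce^{-c/\eta}$. So $\mathbb E\log^2|L_1u|\le C\eta^2$, and $g/(m\eta)$ is bounded in $L^2$. It remains to prove convergence in probability.

We have $\mathbb Ee^{2g}\le(1-2\eta\mu+C\eta^2)^m$, so Markov's inequality gives the upper bound.

For the lower bound, let $v$ be a unit eigenvector for $\mu$, and put $w=L_2\cdots L_mv$. The mean of $v^Tw$ is $(1-\eta\mu)^{m-1}$. Its second moment is at most $(1-2\eta\mu+C\eta^2)^{m-1}$, which is $1+o(1)$ times the squared mean because $m\eta^2\to0$. So $|w|\ge\frac12(1-\eta\mu)^{m-1}$ with probability tending to one. Since $w$ is independent of $L_1$, (14) gives $e^g\ge|w^TL_1u|\ge\eta^2|w|$ with probability tending to one. Finally, $\log(1/\eta)=o(m\eta)$. ∎

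*Proof of Theorem 4.* One online step gives

$$E'=E-\eta\big(WBExx^T+Exx^TA^TA\big)-\eta^2(x^TA^TBe)\,ex^T. \tag{15}$$

This polynomial in $x$ equals $E$ at $x=0$. So almost surely $E_t$ never vanishes.

*Trapping the weights.* Let $\mathcal U$ be a small closed ball about the flow limit of $(A,W)$, and let $V=\operatorname{tr}(BE\Sigma E^TB^T)$. The term of order $\eta$ in the expected change of $V$ is a quadratic form in $E$. By (8) it is negative definite at the centre, and hence throughout $\mathcal U$. For small $\eta$, conditionally on a state in $\mathcal U$,

$$\mathbb EV'\le(1-c\eta)V,\qquad \mathbb E\|\Delta(A,W)\|\le C\eta\sqrt V.$$

The expected path length until exit from $\mathcal U$ is therefore at most $C\sqrt V$. Also, the sum of $\|E_t\|^a$ before exit has finite expectation for every $a\in(0,2]$.

For fixed $\tau$, the state after $\lfloor\tau/\eta\rfloor$ steps converges in probability to the flow at time $\tau$ as $\eta_0\to0$. Indeed, until the weights leave a bounded set, the accumulated noise is a martingale of variance $O(\eta)$, and the inequalities of Doob and Gronwall apply. Take $\tau$ large and use Markov's inequality on the path length. With probability at least $1-\delta$, the weights lie in $\mathcal U$ from that step onward, they converge, and $E_t\to0$. We restart the clock at that step.

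*Freezing the weights.* Shrinking $\mathcal U$ if necessary, on it $WB$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$ with smoothly varying left eigenvectors $\ell_i$. Put $r_i=E^T\ell_i$. If we freeze $(A,W)$ and drop the last term of (15), these rows decouple:

$$r_i'=r_i-\eta H_ixx^Tr_i,\qquad H_i=\lambda_iI+A^TA.$$

The vector $H_i^{-1/2}r_i$ obeys the recursion of Lemma 3 with $y=H_i^{1/2}x$. Its constant $\mu_i$ is the least eigenvalue of $\lambda_i\Sigma+\Sigma^{1/2}A^TA\Sigma^{1/2}$. These constants increase strictly with $i$, uniformly on $\mathcal U$.

Let $g_i$ be the change in $\log|r_i|$ over $m$ frozen steps. It differs by $O(1)$ from the corresponding $g$ of Lemma 3. A zero row stays zero, and for it we define $g_i$ from an arbitrary nonzero start. Fix $k<n$ and set

$$\xi=\max_{j>k}g_j-\min_{i\le k}g_i.$$

For small $\eta$, Lemma 3 gives $\mathbb E\xi\le-1$. From now on $\eta$ is fixed, and constants may depend on it. The exponential moments give $s\in(0,1)$ with $\mathbb Ee^{s\xi}\le1-c$, uniformly over starting states.

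*Unfreezing the weights.* In the true process, using the current eigenvectors, let

$$p_t=\max_{i\le k}|r_i|,\qquad q_t=\max_{j>k}|r_j|.$$

For an integer $K\ge2$, put $X_t=\min\{1,(q_t/(Kp_t))^s\}$ before exit from $\mathcal U$, and $X_t=0$ afterwards. We claim that, for some $a>0$, before exit,

$$\mathbb E[X_{t+m}\mid\text{past}]\le X_t-cX_t\mathbf 1_{\{X_t<1\}}+C\|E_t\|^a. \tag{16}$$

This is immediate if $X_t=1$, or if $\epsilon=\|E_t\|$ is bounded away from zero. Otherwise $p_t\ge c\epsilon$. Outside an event of probability $O(\epsilon^a)$, the next $m$ inputs have norm at most $\log(1/\epsilon)$, and every $g_i\ge\frac14\log\epsilon$.

On the remaining event, the error and the motion of the weights are at most $\epsilon$ times a fixed power of $\log(1/\epsilon)$. So the true and frozen rows differ by at most $\epsilon^{7/4}$. The frozen value of $p_{t+m}$ is at least $c\epsilon^{5/4}$. Hence $X_{t+m}\le e^{s\xi}X_t+C\epsilon^{s/2}$, which proves (16).

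Summing (16) along each residue class modulo $m$ shows that $\sum_tX_t\mathbf 1_{\{X_t<1\}}$ has finite expectation. So, almost surely on the trapping event, $q_t/p_t$ lies in $[1/K,K)$ only finitely often. This holds for every $K$ and $k$.

At any time, some $k$ separates the largest row from the second largest. Their ratio therefore tends to infinity. Thus every limit point of $E_t/\|E_t\|$ has all its columns on one eigenline of the limiting $WB$. Compactness and dominated convergence give statement 2.

If $WBe=\lambda e$, then $\lambda W^+e$ is the orthogonal projection of $Be$ onto the row space of $W$. At the centre of $\mathcal U$ that row space is the column space of $B$. So the angle between $Be$ and $W^+e$ is at most $\delta$ when $\mathcal U$ is small. From zero initial weights, (2) keeps the rows of $W$ in the column space of $B$, and the angle is zero. This gives statement 3. ∎

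Alignment with backprop is generally not exact. In the white flow the surviving error is $e=G^{-1}u$, with $u$ an eigenvector of the symmetric matrix $N$. Then $Be=Qu$ and $W^Te=QNG^{-2}u$. These are parallel only if $u$ is also an eigenvector of $B^TB$.

## Proof #5: Stationary correlated inputs can leave a permanent angle

Inputs with very different variances are learned one after another. A fixed distribution can therefore impose an order on learning, much as a curriculum does.

**Theorem 5.** *For $n=2$ and $d=5$, there is a nonempty open set of $(B,T,\Sigma)$ on which the flow, with no curriculum, has $\liminf\Theta(t)>0$. On this set the same holds for online learning from zero weights, with probability tending to one as $\eta\to0$.*

*Proof.* We first find the effect of one weak input, by a singular perturbation argument of Tikhonov type.

*Adding a weak input.* Fix a task $(S,\Sigma)$, and append a target column $s$ on an independent input of variance $\epsilon$. Keep $Z,R$ for the old columns. Write $z$ for the new weight column and $r=s-Nz$. Then

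$$\dot Z=R\Sigma,\qquad \dot z=\epsilon r,\qquad \dot N=\dot ZZ^T+\dot zz^T.$$

The weights are bounded uniformly in $\epsilon$, as in Lemma 1. With $\rho^2=\operatorname{tr}(R\Sigma R^T)$, the quantity $V=\rho^2+\epsilon|r|^2$ is nonincreasing by (6) and (8). For small $\epsilon$, comparison with the old flow makes $V$ small by a fixed time. Thereafter $N+N^T\succeq ZZ^T\succeq cI$, so

$$\dot\rho\le-c\rho+C\epsilon|r|,\qquad \dot V\le-c\epsilon V.$$

The first inequality makes $V=O(\epsilon)$ by time $C\log(1/\epsilon)$. The second then gives $|r|\le Ce^{-c\epsilon t}$. Using the first again, the weights move at speed at most $C(e^{-ct}+\epsilon e^{-c\epsilon t})$.

Pass to the slow time $\tau=\epsilon t$. At $\tau=\sqrt\epsilon$ the state tends to the old limit, with $z=0$. From then on the speed is at most $Ce^{-c\tau}$. Every subsequential limit as $\epsilon\to0$ therefore satisfies $NZ=S$ and $N'=Z'Z^T+z'z^T$. Eliminating $Z$ gives

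$$z'=s-Nz,\qquad NN'+N'(N+N^T-zz^T)=Nz'z^T. \tag{17}$$

The second equation determines $N'$, because $N+N^T\succ0$ and $N+N^T-zz^T=ZZ^T\succ0$. So the limit path is unique. The speed bound lets us exchange $\epsilon\to0$ with $\tau\to\infty$. Hence the learned matrix tends to the endpoint $\Phi(N,s)$ of (17), started from the old limit $N$ and $z=0$.

*Expanding the endpoint.* Near $(I,0)$ the map $\Phi$ is analytic, by uniform exponential convergence as in Lemma 1. It is also even in $s$. To leading order $z'=e^{-N\tau}s$. Integrating (17) gives $\Phi(N,s)=N+F+O(|s|^4)$, where

$$NF+F(N+N^T)=\Pi,\qquad N\Pi+\Pi N^T=X:=ss^T.$$

For symmetric $N$, in its eigenbasis,

$$F_{ij}=\frac{X_{ij}}{(\lambda_i+\lambda_j)(\lambda_i+2\lambda_j)}.$$

So $F=X/6$ at $N=I$, and for symmetric $N$ near $I$,

$$F-F^T=\tfrac1{18}[N,X]+O\big(\|N-I\|^2|s|^2\big).$$

Moreover $\Phi(I,s)$ is exactly symmetric, since it commutes with reflection in the line through $s$.

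*The example.* Start from $S=\sqrt2\,I$ and $\Sigma=I$ on two inputs, for which $N=I$. Append in turn the columns

$$s_k=\delta\,\big(\cos\tfrac{k\pi}3,\ \sin\tfrac{k\pi}3\big)^T,\qquad k=1,2,3,$$

and put $X_k=s_ks_k^T$. Then $X_1+X_2+X_3=\frac32\delta^2I$. Before the $j$th application of $\Phi$ we have $N=I+\frac16\sum_{i<j}X_i+O(\delta^4)$. After all three,

$$N-N^T=\tfrac1{108}\sum_{i<j}[X_i,X_j]+O(\delta^6)=\tfrac1{108}[X_1,X_2]+O(\delta^6).$$

The commutator is nonzero and of order $\delta^4$. Fix a small $\delta$, and then choose the three variances successively small. We obtain one positive definite $\Sigma$ for which the learned $N$ is not symmetric, while $SS^T$ is a multiple of $I$.

Split $N=H+K$ into symmetric and antisymmetric parts. By (9), $HN^TN$ is a multiple of $I$, so $H$ commutes with $N^TN=H^2-K^2+[H,K]$. In two dimensions $K^2$ is scalar. Hence $[H,[H,K]]=0$, and since $H$ is symmetric, $[H,K]=0$. As $K\ne0$, $H$ is scalar.

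Thus $N$ is a positive multiple of a nontrivial rotation. By (5), every error gives the same positive angle. Continuity of the limit keeps the angle bounded away from zero on a neighbourhood of this task.

For online learning from zero weights, the representation $A=QZ$, $W=G^{-1}NQ^T$ and equation (5) still hold. The trapping step of Proof #4 did not use reality of the eigenvalues. So, with probability tending to one, the weights end close enough to the flow limit for the angle to stay positive. ∎
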